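# The Limits of Forecast-Driven Investment in Distributed Photovoltaic Panel Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davoudi, Qin, and Lin compare the photovoltaic investment induced by a market that rents out panels before generation is known with that induced by a market that sells solar energy afterwards. We let the rental market clear after an arbitrary public forecast and ask which capacities can arise in long-term equilibrium. We retain their risk-neutral, non-atomic model. Under two monotonicity conditions on the distribution of consumers' solar premiums, both satisfied by their calibration, we determine the attainable interval exactly. The generation density need only be smooth and positive on a bounded interval. Investment is lowest when the forecast reveals only whether generation will cover the load. It is highest when the forecast conceals this by pairing each deficit state with one surplus state. The capacities of both original markets lie strictly between these extremes, so investment is not monotone in information. Under the same conditions, the pairing forecast maximizes solar consumption and leaves every consumer at least as well off as ex-ante rental. We also show that the first condition cannot be weakened in the lower bound, and that neither is needed to first order when premiums are small.

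## I. Introduction

The revenue of a distributed photovoltaic (PV) panel depends on what buyers know when they pay for its output. Davoudi, Qin, and Lin [1] study two extreme cases. In their *contract-based market*, consumers rent panel capacity knowing only the distribution of generation. In their *product-differentiated real-time market*, consumers buy solar energy after generation is realized. The second market induces the socially optimal capacity. The first over-invests when solar premiums are small and the generation density is nearly flat, which may appeal to a policymaker who values economies of scale.

Much electricity is traded between these extremes, a day or an hour ahead, when a public forecast is available. A rental market with a perfect forecast is equivalent to the product-differentiated market. One might therefore expect better forecasts to move investment steadily from the contract-based level to the optimum. This leads to our question: *Which long-term PV capacities can a competitive panel market sustain as the public information at the time of trade varies, and which information sustains the least and the most?*

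### A. Organization and Contributions

Section II adds forecasts to the model of [1], and Section III solves the resulting short-term market. Section IV characterizes the attainable capacities. Section V contains extensions, and Section VI gives an example. Proofs are in the appendices.

Our contributions are as follows. Conditions (A) and (B), stated in Section II-C, concern only consumer valuations.

(a) Under (A), the least investment over all forecasts is induced by one bit, the sign of the net load. A forecast that reveals this sign never induces over-investment.

(b) Under (A) and (B), the greatest investment is induced by a pairing of states that solves a scalar differential equation, and every capacity between the two extremes is attainable. The pairing yields strictly more capacity and solar consumption than the contract-based market, and no consumer is worse off.

(c) For smooth premium densities, (A) is necessary for the lower bound in (a) to hold in all instances. Without either condition, and to first order in the premium scale, forecasts can make the market invest as if no consumer had a premium or as if every consumer had the largest one.

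### B. Related Literature

The closest work is [1], whose panel contract follows [2]. It treats no information and full information, but nothing in between. Forecasts have been studied in other capacity and energy markets. Chod and Rudi [3] consider two firms that invest and then trade after a forecast update. Kakhbod, Ozdaglar, and Schneider [4] examine public forecasting with strategic wind producers.

Our formulation is one of Bayesian persuasion [5], and the aim of describing all outcomes that information can produce follows [6]. Kuwahara [7] characterizes when public information benefits a monopolist's customers. We certify optimality with shadow prices on states, an idea from [8]. Pairwise, nested signals are studied in depth by Kolotilin, Corrao, and Wolitzky [9] and also arise in lemons markets [10]. We borrow this structure, but the theorems of [9] do not apply directly. Their receiver's action solves an equation that is linear in the posterior. Here heterogeneous buyers choose different quantities, and the clearing equation is nonlinear in the posterior. Lemma 6 supplies the reduction to pairs in this setting.

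## II. Investment Model

### A. Buyers, Investors, and Benchmarks

We use the baseline model of [1]. Generation per unit of capacity is a random variable $G\in[0,\bar g]$. Its density is continuously differentiable, and positive on $(0,\bar g)$.

There is a unit mass of buyers, each with load $L$. The utility sells energy at price $\pi_{\rm u}>0$, and a buyer with solar premium $v$ values solar energy at $w=\pi_{\rm u}+v$. The premium $V$ of a random buyer has distribution function $F_V$ and a continuous, positive density $f_V$ on $[0,\bar v]$, with $\bar v>0$. Write $\bar F_V=1-F_V$, $W=\pi_{\rm u}+V$, and $\bar w=\pi_{\rm u}+\bar v$.

Investors are infinitesimal and risk neutral. They enter until the expected revenue per unit of capacity and per period equals the amortized cost $k>0$, denoted $\pi_0/\widetilde T$ in [1]. As there, we assume $k<\pi_{\rm u}\mathbb E[G]$.

We describe the state by $X=L/G$, the capacity that would exactly cover the load. At installed capacity $c$, the state is a *deficit* if $X>c$ and a *surplus* otherwise. Let

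$$\mu(x)=\mathbb E[G\,\mathbb 1\{X>x\}].$$

This function is continuous and positive. It equals $\mathbb E[G]$ up to $L/\bar g$ and then decreases strictly to zero, so $\mu^{-1}$ is well defined on $(0,\mathbb E[G])$. Let $m$ be the measure with $m((x,\infty))=\mu(x)$. Define

$$c_0=\mu^{-1}(k/\pi_{\rm u}),\qquad c_1=\mu^{-1}(k/\bar w),\qquad D=\mu^{-1}(k/W).$$

By [1, Lemma 4 and Proposition 1], the benchmark capacities are as follows.

- The single-product real-time market, which ignores premiums, induces $c_0$.
- In the contract-based market a random buyer rents $D$, and the capacity is $c_{\rm cb}=\mathbb E[D]$.
- The product-differentiated market induces the social optimum $c_{\rm opt}$, which solves

$$\mathbb E\big[(\pi_{\rm u}+\bar F_V^{-1}(c/X))\,G\,\mathbb 1\{X>c\}\big]=k. \tag{1}$$

The capacity $c_1$ is the one that would be built if every buyer had premium $\bar v$.

### B. Panel Market with a Public Forecast

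A *forecast* is any random variable $S$, with values in a standard Borel space, that is jointly distributed with $G$. Investors know its law when they invest. In each period $S$ is announced and panel capacity is then traded. At price $\pi$, a buyer with valuation $w$ rents the quantity $d\ge0$ that maximizes

$$w\,\mathbb E[\min\{dG,L\}\mid S]-\pi d-\pi_{\rm u}L. \tag{2}$$

Sellers rent out at most $c$ and maximize revenue. As in [1], there is no later resale. A competitive equilibrium (CE) consists of a price and optimal quantities that clear the market.

**Definition 1 (Equilibrium capacity).** Let $\pi_S(c)$ be the CE price and let $R_S(c)=\mathbb E[\pi_S(c)]$. The equilibrium capacity $c_S$ is the solution of $R_S(c)=k$.

Lemmas 1 and 2 show that these quantities are well defined.

**Remark 1 (Contingent contracts).** A forecast that is a function of $G$ can be implemented without foresight. Before generation is known, the operator lists one rental contract for each value $s$, delivered and paid for only if metered generation gives $S=s$. Payoffs separate across $s$, so the equilibrium is the same. Both extreme forecasts below are of this kind.

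### C. Conditions on Solar Premiums

We use two conditions, and only where stated.

**(A)** $(\pi_{\rm u}+v)^2f_V(v)$ is non-increasing on $[0,\bar v]$.

**(B)** $v f_V(v)\big/\big(F_V(v)\bar F_V(v)\big)$ is non-decreasing on $(0,\bar v)$.

**Remark 2 (The calibrated premiums).** For a truncated exponential distribution with rate $\gamma$, condition (A) is $\gamma\pi_{\rm u}\ge2$. The ratio in (B) is a constant multiple of

$$\frac{\gamma v}{1-e^{-\gamma v}}\cdot\frac1{1-e^{-\gamma(\bar v-v)}},$$

so (B) always holds. The case study in [1] uses this family with $\gamma=0.2856$ (¢/kWh)$^{-1}$ and prices above 47 ¢/kWh. It therefore satisfies both conditions.

## III. Competitive Equilibria of Short-Term Markets

Define

$$\mu_S(x)=\mathbb E[G\,\mathbb 1\{X>x\}\mid S],\qquad \Psi(u)=\mathbb P(uW>1).$$

The function $\Psi$ is continuous. It vanishes up to $1/\bar w$, increases strictly on $[1/\bar w,1/\pi_{\rm u}]$, and equals one thereafter. Since $\Psi'(1/w)=w^2f_V(w-\pi_{\rm u})$, condition (A) says exactly that $\Psi$ is convex on $[0,1/\pi_{\rm u}]$.

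**Lemma 1 (CE after a forecast).** *Aggregate demand at a price $\pi>0$ is*

$$Q_S(\pi)=\int_0^\infty\Psi\big(\mu_S(x)/\pi\big)\,dx. \tag{3}$$

*For each $c>0$, almost surely, there is a unique CE price. It satisfies $\pi_{\rm u}\mu_S(c)\le\pi_S(c)\le\bar w\mu_S(c)$ and*

$$\operatorname{sign}(\pi_S(c)-\pi)=\operatorname{sign}(Q_S(\pi)-c)\qquad\text{for all }\pi>0. \tag{4}$$

**Lemma 2 (Investment equilibrium).** *For every forecast, $R_S$ is continuous and strictly decreasing. The capacity $c_S$ exists, is unique, and lies in $[c_0,c_1]$. A constant forecast gives $c_{\rm cb}$, and $S=G$ gives $c_{\rm opt}$.*

Say that a forecast *reveals the sign at $c$* if it determines whether $X>c$. The next result identifies two kinds of information with opposite effects on revenue.

**Proposition 1 (Two effects of information).** *Fix $c>0$.*

1. *Announcing $\mathbb 1\{X>c\}$ in addition to any forecast weakly lowers revenue at $c$.*
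2. *Assume (A). If $S'$ reveals the sign at $c$ and is a function of $S$, then $R_{S'}(c)\le R_S(c)$. The inequality is strict for $S'=\mathbb 1\{X>c\}$ and $S=G$.*

## IV. Equilibrium Panel Capacities

### A. The Sign Forecast

**Lemma 3 (Capacity under the sign forecast).** *The equation*

$$c=\mathbb E[D\,\mathbb 1\{D>c\}] \tag{5}$$

*has a unique solution $c^-$, and $c_0<c^-<c_{\rm cb}$. The forecast $S^-=\mathbb 1\{X>c^-\}$ induces capacity $c^-$.*

Equation (5) can be compared directly with $c_{\rm cb}=\mathbb E[D]$. When a deficit is announced, buyers whose contract-based demand exceeds $c^-$ rent the same amount as before. The other buyers rent nothing.

### B. The Pairing Forecast

For $0\le a\le c<b$, let

$$r_c(a,b)=\frac1{\pi_{\rm u}}\bar F_V^{-1}\Big(\frac{c-a}{b-a}\Big).$$

Suppose buyers know that $X$ is either $a$ or $b$. Supply is exhausted if the top fraction $(c-a)/(b-a)$ of buyers rents $b$ and the rest rent $a$. The quantity $r_c(a,b)$ is the relative premium of the buyer who separates these groups.

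**Lemma 4 (Capacity under the pairing forecast).** *There exist $c=c^+\in(c_0,c_1)$ and a continuous, strictly decreasing function $\alpha$ on $[c,\infty)$, with $\alpha(c)=c$, such that*

$$\mu(\alpha(b))-\mu(c)=\int_c^b r_c(\alpha(x),x)\,m(dx),\qquad \lim_{b\to\infty}\alpha(b)=c_0. \tag{6}$$

*For any such pair, the forecast*

$$S^+=\begin{cases}0,&X\le c_0,\\ \alpha^{-1}(X),&c_0<X<c^+,\\ X,&X\ge c^+\end{cases}$$

*induces capacity $c^+$. Its CE price is $\pi_{\rm u}\mathbb E[G\mid S^+]$ when $S^+\ne0$, and zero otherwise. Aggregate solar consumption is $\min\{c^+G,L\}$ almost surely.*

The message $b$ tells buyers that the state is either the deficit $b$ or the surplus $\alpha(b)$. Deeper deficits are paired with larger surpluses. In this sense $S^-$ reports the direction of the imbalance, while $S^+$ reports its size and hides its direction.

### C. Analytical Comparison of Equilibrium Capacities

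Let $\mathcal C$ be the set of capacities $c_S$ as $S$ ranges over all forecasts.

**Theorem 1 (Range of equilibrium capacities).**

1. *In general, $\mathcal C$ is a subinterval of $[c_0,c_1]$ that contains $c^-$ and $c^+$.*
2. *Under (A), $\min\mathcal C=c^-<c_{\rm opt}$. Moreover, $c_S\le c_{\rm opt}$ whenever $S$ reveals the sign at $c_S$.*
3. *Under (A) and (B), $c^+$ is unique, $\mathcal C=[c^-,c^+]$, and*

$$c_0<c^-<\min\{c_{\rm opt},c_{\rm cb}\}\le\max\{c_{\rm opt},c_{\rm cb}\}<c^+<c_1. \tag{7}$$

Part 2 locates the source of the over-investment found in [1]. Under (A), it can occur only if buyers are unsure whether there will be a surplus. Resolving that uncertainty alone takes capacity below the optimum, to the lowest level that any forecast can produce.

Part 3 shows that investment is not monotone in information. From no information through $S^-$ to full information, capacity falls and then rises. Along the path through $S^+$, it rises and then falls. The two markets of [1] thus bound neither end of the range.

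### D. Solar Consumption and Consumer Payoffs

A larger capacity need not deliver more solar energy, because a renter discards output beyond their own load even when others are short. The pairing forecast avoids this waste.

**Corollary 1 (Comparison with the contract-based market).** *In the long-term equilibrium of any forecast, every buyer's expected payoff is at least their payoff in the contract-based market. Under (A) and (B), $S^+$ maximizes expected solar consumption over all forecasts, and delivers strictly more than either the contract-based or the product-differentiated market.*

Under (A) and (B), a policymaker who favors the contract-based market for its higher deployment can therefore obtain still more deployment, and lower utility purchases, without a subsidy or a loss to any consumer. Total welfare is still maximized by the product-differentiated market.

## V. Extensions

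### A. Small Solar Premiums

As in [1], let $V=\epsilon\widetilde V$, where $\widetilde V$ has a fixed, continuous, positive density on $[0,\tilde v_{\max}]$. Put $\kappa=\mu(c_0)/(\pi_{\rm u}|\mu'(c_0)|)$.

**Theorem 2 (Range for small premiums).** *Without assuming (A) or (B), as $\epsilon\downarrow0$,*

$$\inf\mathcal C=c_0+O(\epsilon^2),\qquad \sup\mathcal C=c_0+\kappa\tilde v_{\max}\,\epsilon+O\big(\epsilon^2\log(1/\epsilon)\big).$$

For comparison, [1] shows that $c_{\rm cb}=c_0+\kappa\mathbb E[\widetilde V]\epsilon+O(\epsilon^2)$. To first order, the contract-based market responds to the mean premium, the pairing forecast to the largest premium, and the sign forecast to none. In the calibration of [1], the largest premium is about 5.9 times the mean.

### B. Necessity of Condition (A)

**Proposition 2 (Sharpness of (A)).** *Fix $\pi_{\rm u}$ and a continuously differentiable $f_V$. The equality $\min\mathcal C=c^-$ holds for every generation density and cost allowed in Section II-A if and only if (A) holds.*

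### C. Heterogeneous Operation Periods

Suppose periods $t=1,\dots,T$ have different loads $L_t$ and generations $G_t$, each as in Section II-A, and share one utility price. Draw $t$ uniformly, set $G=G_t$ and $X=L_t/G_t$, and let forecasts concern the pair $(t,G_t)$. A constant forecast is then the multi-period contract of [1], and full information is its product-differentiated market.

Appendices A and B use only the properties of $\mu$ listed in Section II-A and the boundedness of $G$ and $L$. These continue to hold, with $\min_t L_t/\bar g_t$ in place of $L/\bar g$. Theorem 1 and Corollary 1 therefore remain valid. In particular, under (A) and (B), every way of dividing the contract into time blocks yields a capacity in $[c^-,c^+]$.

## VI. Numerical Example

Let $L=\pi_{\rm u}=1$ and $k=1/4$. Let $G$ be uniform on $[0,2]$ and $1/W$ uniform on $[1/4,1]$. The expression in (A) is constant and the ratio in (B) is $3/(3-v)$, so both conditions hold.

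Here $\mu(x)=1/(4x^2)$ for $x\ge1/2$, and $D=\sqrt W$. Hence $c_0=1$, $c_1=2$, and

$$c^-=\tfrac23(\sqrt7-1),\qquad c_{\rm opt}=\sqrt{\tfrac83-\tfrac89\ln4},\qquad c_{\rm cb}=\tfrac43.$$

With $s=c/b$ and $z=c/\alpha(b)$, equation (6) becomes

$$\frac{dz}{ds}=-\frac{3s(1-s)}{(1-s)z+4s(z-1)},\qquad z(1)=1,\quad z\ge1,$$

and $c^+=z(0)$. Numerical integration gives $c^+\approx1.50$.

| Market or forecast | Capacity | Share of load served by solar |
|---|---|---|
| Single-product market | 1.00 | 0.75 |
| Sign forecast | 1.10 | 0.76 |
| Full information (optimum) | 1.20 | 0.79 |
| No information (contract-based) | 1.33 | 0.81 |
| Pairing forecast | 1.50 | 0.83 |

## VII. Concluding Remarks

The contract-based and product-differentiated solar markets belong to a family indexed by public information. Under (A) and (B), the capacities induced by this family form the interval $[c^-,c^+]$. Its endpoints come from revealing and from concealing the sign of the net load.

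We have not determined the exact endpoints for arbitrary premium distributions, and we do not claim that (B) is necessary. Risk-averse investors, private forecasts, and contracts that span several utility prices also remain to be studied.

## Appendix A: Proofs for Section III

In all appendices we measure prices in units of $\pi_{\rm u}$. Thus $\pi_{\rm u}=1$ and $k=\mu(c_0)$. We write $x\vee c=\max\{x,c\}$.

**Proof of Lemma 1.** Since $\min\{dG,L\}=G\min\{d,X\}$, the payoff (2) equals $\int_0^d(w\mu_S(x)-\pi)\,dx$ up to a constant. The function $\mu_S$ is non-increasing and satisfies $x\mu_S(x)\le L$. For $\pi>0$ and all but countably many $w$, the unique optimal demand is therefore the length of $\{x:w\mu_S(x)>\pi\}$. Integrating over $w$ gives (3). The integrand in (3) vanishes for $x\ge\bar wL/\pi$, so $Q_S$ is finite, continuous, and non-increasing.

Since $\mathbb P(X=c)=0$, the function $\mu_S$ is almost surely continuous at $c$. This has three consequences.

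- If $\pi>\bar w\mu_S(c)$, the integrand vanishes beyond some point smaller than $c$. Hence $Q_S(\pi)<c$.
- If $0<\pi<\mu_S(c)$, the integrand equals one up to some point larger than $c$. Hence $Q_S(\pi)>c$.
- If $0<\mu_S(c)\le\pi<\pi'\le\bar w\mu_S(c)$, the integrand near $c$ is strictly larger at $\pi$ than at $\pi'$. Hence $Q_S(\pi)>Q_S(\pi')$.

Sellers supply $c$ at every positive price. If $\mu_S(c)>0$, these facts give a unique positive clearing price, the stated bounds, and (4). A zero price cannot clear, since every buyer would want more than $c$.

If $\mu_S(c)=0$, no positive price clears, and the zero price clears with every buyer renting $c$. The bounds and (4) again hold. In both cases, negative prices give unbounded demand. ∎

**Proof of Lemma 2.** If $c_n\to c$, then (4) gives $\pi_S(c_n)\to\pi_S(c)$ almost surely. Prices are bounded by $\bar w\bar g$, so $R_S$ is continuous.

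Let $c<c'$. Where $\pi_S(c)>0$, (4) gives $\pi_S(c')<\pi_S(c)$. Elsewhere both prices vanish. The first event has positive probability because $\mu(c)>0$, so $R_S$ is strictly decreasing. Taking expectations in Lemma 1 gives $\mu\le R_S\le\bar w\mu$. Thus $R_S=k$ has a unique root, and it lies in $[c_0,c_1]$.

We have

$$\mathbb P(D>x)=\Psi(\mu(x)/k), \tag{8}$$

so a constant forecast has $Q_S(k)=\mathbb E[D]=c_{\rm cb}$. For $S=G$, we have $Q_S(\pi)=X\Psi(G/\pi)$. The price is then $(1+\bar F_V^{-1}(c/X))\,G\,\mathbb 1\{X>c\}$, and $R_S(c)=k$ is (1). ∎

**Proof of Proposition 1.** *Part 1.* Let $p=\mathbb P(X>c\mid S)$. After a surplus is announced, the price is zero. If $p>0$, then $\pi_S(c)>0$, and announcing a deficit replaces $\mu_S(x)$ by $\mu_S(x\vee c)/p\le\mu_S(x)/p$. Demand at price $\pi_S(c)/p$ is then at most $c$. By (4), the new price is at most $\pi_S(c)/p$. The expected new price given $S$ is therefore at most $\pi_S(c)$.

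*Part 2.* Both prices vanish on $\{X\le c\}$. On $\{X>c\}$, write $\pi=\pi_S(c)$ and $\hat\pi=\mathbb E[\pi\mid S']$. The posterior is concentrated on deficits, so $\mu_S(x)\le\mu_S(c)\le\pi$ for every $x$. Hence $\mu_S(x)/\pi$ lies in $[0,1]$, where $\Psi$ is convex. Jensen's inequality with weights $\pi/\hat\pi$ gives

$$\Psi\Big(\frac{\mu_{S'}(x)}{\hat\pi}\Big)\le\mathbb E\Big[\frac{\pi}{\hat\pi}\,\Psi\Big(\frac{\mu_S(x)}{\pi}\Big)\Bigm|S'\Big]. \tag{9}$$

Integrating over $x$ yields $Q_{S'}(\hat\pi)\le c$. By (4), $\pi_{S'}(c)\le\hat\pi$, and taking expectations proves the inequality.

Now let $S'=\mathbb 1\{X>c\}$, $S=G$, and $x>c$. The ratio $\mu_S(x)/\pi$ is zero when $c<X\le x$ and exceeds $1/\bar w$ when $X>x$. Both events have positive probability. The function $\Psi$ is not affine on any interval $[0,u]$ with $u>1/\bar w$. Thus (9) is strict for every $x>c$, and so is the revenue inequality. ∎

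## Appendix B: Proofs for Section IV

### A. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The variable $D$ has an atomless distribution with support $[c_0,c_1]$. Hence $\mathbb E[D\mathbb 1\{D>c\}]-c$ is continuous and strictly decreasing in $c$. It is positive at $c_0$ and negative at $\mathbb E[D]$, which proves the first claim.

Let $c=c^-$ and $p=\mathbb P(X>c)$. After a deficit is announced, $\mu_S(x)=\mu(x\vee c)/p$. By (8), demand at price $k/p$ is

$$\int_0^\infty\Psi\big(\mu(x\vee c)/k\big)\,dx=c\,\mathbb P(D>c)+\mathbb E[(D-c)_+]=c. \tag{10}$$

The price is thus $k/p$ in a deficit and zero otherwise, so $R_{S^-}(c)=k$. ∎

**Proof of Lemma 4.** *Existence.* For $c\in[c_0,c_1]$, $t\in(0,1)$, and $y\ge0$, put

$$b_c(t)=\mu^{-1}\big((1-t)\mu(c)\big),\qquad a_c(y)=\mu^{-1}\big(\min\{\mu(c)+y,k\}\big).$$

Set $a_c(y)=c$ for $y<0$, and consider

$$y'(t)=\mu(c)\,r_c\big(a_c(y(t)),b_c(t)\big),\qquad y(0)=0. \tag{11}$$

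The right-hand side takes values in $(0,\mu(c)\bar v]$. It is jointly continuous in $(c,t,y)$ and non-increasing in $y$. Carathéodory's existence theorem gives a solution $y_c$ on $[0,1]$. It is unique, because the squared difference of two solutions is non-increasing.

These solutions are uniformly Lipschitz. If $c_n\to c$, dominated convergence shows that every uniform limit point of $y_{c_n}$ solves (11) at $c$. By the Arzelà–Ascoli theorem and uniqueness, $\Gamma(c)=\mu(c)+y_c(1)$ is continuous.

We have $\Gamma(c_0)>k$. At $c=c_1$, we have $a_c(y_c(t))<c$ for $t>0$, so $r_c<\bar v$ and $\Gamma(c_1)<\bar w\mu(c_1)=k$. Choose $c=c^+\in(c_0,c_1)$ with $\Gamma(c)=k$. Since $y_c$ is strictly increasing, $\mu(c)+y_c(t)<k$ for $t<1$. Define $\alpha(b_c(t))=a_c(y_c(t))$ and $\alpha(c)=c$. Under this substitution $m(db)=\mu(c)\,dt$, so (11) becomes (6).

*Equilibrium.* Write $\beta=\alpha^{-1}$ and $r_b=r_c(\alpha(b),b)$. By (6), the image under $\beta$ of $m$ restricted to $(c_0,c)$ is $r_b\,m(db)$. Thus, for bounded measurable $\theta$,

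$$\int_{c_0}^c\theta(\beta(a))\,m(da)=\int_c^\infty\theta(b)\,r_b\,m(db). \tag{12}$$

Given $S^+=b>c$, the state is $\alpha(b)$ or $b$. Let $M=\mathbb E[G\mathbb 1\{X>c\}\mid S^+=b]$. Identity (12) says that $\mathbb E[G\mathbb 1\{X<c\}\mid S^+=b]=r_bM$ almost surely. Therefore $\mu_{S^+}$ equals $(1+r_b)M$ on $[0,\alpha(b))$, equals $M$ on $[\alpha(b),b)$, and vanishes thereafter.

At the price $(1+r_b)M=\mathbb E[G\mid S^+=b]>0$, demand is

$$\alpha(b)+(b-\alpha(b))\,\bar F_V(r_b)=c.$$

This is therefore the CE price. When $S^+=0$, the price is zero. Hence $R_{S^+}(c)=\mathbb E[G\mathbb 1\{X>c_0\}]=k$.

*Consumption.* After message $b$, almost every buyer rents $\alpha(b)$ or $b$. If $X=b$, no output is discarded, and consumption is $cG$. If $X=\alpha(b)$, almost every load is covered. Every load is also covered when $S^+=0$, since capacity is then free. ∎

### B. Two Lemmas for the Upper Bound

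Fix a pair $(c,\alpha)$ from Lemma 4, with $c=c^+$, and write $r=r_c$. We first construct shadow prices that bound the revenue from any pair of states. We then extend the bound to all posteriors.

**Lemma 5 (Shadow prices).** *Assume (B). There are bounded measurable functions $\lambda:[0,c)\to(0,1]$ and $\eta:(c,\infty)\to(0,\infty)$ such that $\lambda=1$ on $[0,c_0]$, $\eta$ is strictly increasing, and*

$$\lambda(a)\,r(a,b)\le\eta(b)\qquad(0\le a<c<b), \tag{13}$$

*with equality at $a=\alpha(b)$.*

*Proof.* Let $\ell(z)=\log\bar F_V^{-1}\big(e^z/(1+e^z)\big)$. At $v=e^{\ell(z)}$, differentiation gives

$$-\ell'(z)=\frac{F_V(v)\bar F_V(v)}{vf_V(v)}.$$

Since $v$ decreases with $z$, condition (B) makes $-\ell'$ non-decreasing. Put $K(a,b)=\log r(a,b)$. Then

$$K_1(a,b):=\frac{\partial K}{\partial a}(a,b)=-\frac1{c-a}\,\ell'\Big(\log\frac{c-a}{b-c}\Big)$$

is positive, continuous, and non-increasing in $b$. Set $\lambda=1$ on $[0,c_0]$ and

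$$\lambda(a)=\exp\Big(-\int_{c_0}^aK_1(s,\beta(s))\,ds\Big),\qquad c_0<a<c.$$

The integral is finite, because $0<K_1(s,\beta(s))\le K_1(s,\beta(a))$ for $c_0<s\le a$.

Fix $b>c$. The continuous function $a\mapsto\log\lambda(a)+K(a,b)$ increases on $[0,c_0]$. On $(c_0,c)$ its derivative is $K_1(a,b)-K_1(a,\beta(a))$. This is non-negative for $a<\alpha(b)$, where $\beta(a)>b$, and non-positive for $a>\alpha(b)$. The maximum is thus attained at $\alpha(b)$.

It follows that $\eta(b)=\lambda(\alpha(b))\,r_b\le\bar v$ satisfies (13). Finally, for $b'>b$,

$$\eta(b')\ge\lambda(\alpha(b))\,r(\alpha(b),b')>\eta(b).\qquad∎$$

Define $\varphi=-\lambda$ on $[0,c)$, $\varphi(c)=0$, and $\varphi=\eta$ on $(c,\infty)$. The shadow price $1+\varphi$ is non-negative and vanishes on $[0,c_0]$. Applying (12) with $\theta=\lambda\circ\alpha$ gives $\int_{c_0}^\infty\varphi\,dm=0$. Hence

$$\mathbb E\big[G(1+\varphi(X))\big]=\mu(c_0)=k. \tag{14}$$

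**Lemma 6 (Reduction to pairs).** *Assume (A) and (B). Let $Y\ge0$ be a finite random variable with survival function $\nu(x)=\mathbb P(Y>x)$. If $J(Y):=\int_0^\infty\Psi(\nu(x))\,dx\ge c$, then $\mathbb E[\varphi(Y)]\ge0$.*

*Proof.* Let $\psi$ be the left derivative of $\Psi$ on $(0,1]$, with $\psi(0)=0$. Define

$$H(y)=\int_0^y\psi(\nu(x))\,dx,\qquad Z(y)=H(y)-\mathbb E[H(Y)].$$

The function $H$ is non-decreasing. It is bounded, and $J(Y)$ is finite, because $\psi$ and $\Psi$ are bounded and vanish on $[0,1/\bar w]$. For any finite $Y'\ge0$ with survival function $\tilde\nu$, convexity of $\Psi$ gives

$$J(Y')\ge J(Y)+\int_0^\infty\psi(\nu)\,(\tilde\nu-\nu)\,dx\ge c+\mathbb E[Z(Y')]. \tag{15}$$

First take $Y'\equiv y$, for which $J(Y')=y$. Then (15) shows that

$$Z(y)\ge0\ \Longrightarrow\ y\ge c\ \Longrightarrow\ \varphi(y)\ge0. \tag{16}$$

Next suppose that $Z(a)<0<Z(b)$. Then $a<b$, and (15) gives $b>c$. Let $Y'$ equal $b$ with probability $u=-Z(a)/(Z(b)-Z(a))$ and equal $a$ otherwise. Since $\mathbb E[Z(Y')]=0$, inequality (15) gives

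$$a+(b-a)\Psi(u)\ge c.$$

We claim that $u\varphi(b)+(1-u)\varphi(a)\ge0$. This is immediate if $a\ge c$. If $a<c$, then

$$\Psi(u)\ge\frac{c-a}{b-a}=\Psi\Big(\frac1{1+r(a,b)}\Big)\in(0,1).$$

Hence $u\ge1/(1+r(a,b))$, that is, $u\,r(a,b)\ge1-u$. By (13),

$$u\,\eta(b)\ge u\,r(a,b)\,\lambda(a)\ge(1-u)\lambda(a),$$

which proves the claim. Equivalently,

$$Z(b)\varphi(a)-Z(a)\varphi(b)\ge0\qquad\text{whenever }Z(a)<0<Z(b). \tag{17}$$

Let $\zeta=\mathbb E[Z(Y)_+]=\mathbb E[(-Z(Y))_+]$. If $\zeta=0$, then $Z(Y)=0$ almost surely, and (16) finishes the proof. Otherwise, integrate (17) with $a$ and $b$ drawn independently from the law of $Y$, as in the classical two-point decomposition of a centered distribution. This gives

$$\zeta\,\mathbb E\big[\varphi(Y)\,\mathbb 1\{Z(Y)\ne0\}\big]\ge0.$$

By (16), the contribution of $\{Z(Y)=0\}$ is also non-negative. ∎

### C. Proofs of Theorem 1 and Corollary 1

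**Proof of Theorem 1.** *Part 1.* By Lemmas 2–4, it remains to show that $\mathcal C$ is an interval. If $c_{S_1}<c<c_{S_2}$, then $R_{S_1}(c)<k<R_{S_2}(c)$. Use a publicly observed independent coin to select $S_1$ with probability $\tau$ and $S_2$ otherwise. The resulting revenue is $\tau R_{S_1}(c)+(1-\tau)R_{S_2}(c)$, which equals $k$ for a suitable $\tau$.

*Part 2.* For any $S$, the two parts of Proposition 1 give

$$R_S(c^-)\ge R_{(S,S^-)}(c^-)\ge R_{S^-}(c^-)=k.$$

Thus $c_S\ge c^-$, with strict inequality for $S=G$. If $S$ reveals the sign at $c_S$, refining it to $(S,G)$ gives $R_G(c_S)\ge R_S(c_S)=k$. Hence $c_S\le c_{\rm opt}$.

*Part 3: upper bound.* Let $c=c^+$, let $S$ be any forecast, and consider a message with price $\pi=\pi_S(c)>0$. The function $\nu=\min\{\mu_S/\pi,1\}$ is non-increasing and right-continuous, and it tends to zero. It is therefore the survival function of a finite $Y\ge0$, which may have an atom at zero. Since $\Psi=1$ on $[1,\infty)$, we have $J(Y)=Q_S(\pi)=c$.

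The decrements of $\nu$ are no larger than those of $\mu_S/\pi$. On $(0,\infty)$, the law of $Y$ is thus dominated by the measure $B\mapsto\mathbb E[G\mathbb 1\{X\in B\}\mid S]/\pi$. Because $1+\varphi$ is non-negative and vanishes at zero, Lemma 6 gives

$$1\le\mathbb E[1+\varphi(Y)]\le\frac1\pi\,\mathbb E\big[G(1+\varphi(X))\mid S\big].$$

Thus $\pi_S(c)\le\mathbb E[G(1+\varphi(X))\mid S]$, and this also holds when the price is zero. By (14), $R_S(c)\le k$, so $c_S\le c^+$. Every $c^+$ provided by Lemma 4 therefore equals $\max\mathcal C$, which also proves uniqueness.

*Part 3: strict inequalities.* Given Lemmas 3 and 4 and Part 2, it remains to show that $c_{\rm opt}<c^+$ and $c_{\rm cb}<c^+$.

Under full information, the price in a deficit state is $G(1+r(0,X))$. By (13), $r(0,X)<r(c_0,X)\le\eta(X)$. Hence (14) gives $R_G(c^+)<k$, so $c_{\rm opt}<c^+$.

Suppose that $c_{\rm cb}=c^+$. For the constant forecast, the variable $Y$ above then has law $m/k$ on $(c_0,\infty)$, and $\mathbb E[\varphi(Y)]=0$. In the proof of Lemma 6, $\psi(\nu(x))$ is positive for $x<c_1$ and zero for $x\ge c_1$. Thus $Z$ is a positive constant on $[c_1,\infty)$, and $\zeta>0$.

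The equality $\mathbb E[\varphi(Y)]=0$ now forces equality in (17) for almost every admissible pair. Fixing a typical $a$ with $Z(a)<0$, we find that $\eta$ is constant $m$-almost everywhere on $(c_1,\infty)$. This contradicts Lemma 5. ∎

**Proof of Corollary 1.** A buyer can rent their contract-based quantity after every message. The expected price is $k$, so this reproduces their contract-based payoff. Optimizing after each message can only improve on it.

Under any forecast, expected solar consumption is at most $\mathbb E[\min\{c_SG,L\}]=\int_0^{c_S}\mu(x)\,dx$. This bound is strictly increasing in $c_S$, and Lemma 4 shows that $S^+$ attains it. The remaining claims follow from Theorem 1. ∎

## Appendix C: Proofs for Section V

Since $D\le c_1$, equation (5) gives $c^-\le c_1\mathbb P(D>c^-)$. Together with (8), this yields

$$\bar F_V\big(k/\mu(c^-)-1\big)=\Psi\big(\mu(c^-)/k\big)\ge c_0/c_1. \tag{18}$$

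Also, $\mu'(x)=-L^2f_G(L/x)/x^3$ for $x\ge c_0$, where $f_G$ is the density of $G$. This derivative is negative, bounded, and continuously differentiable.

**Proof of Theorem 2.** Expanding $\mu(c_1)=\mu(c_0)/(1+\epsilon\tilde v_{\max})$ gives

$$\Delta:=c_1-c_0=\kappa\tilde v_{\max}\epsilon+O(\epsilon^2).$$

By Part 1 of Theorem 1, it suffices to bound $c^--c_0$ and $c_1-c^+$. Let $f_{\min}>0$ be the minimum of the density of $\widetilde V$.

By (18), $F_V(k/\mu(c^-)-1)\le\Delta/c_1$. Hence

$$0\le \frac{\mu(c_0)}{\mu(c^-)}-1\le\frac{\epsilon\Delta}{f_{\min}c_1},$$

and so $c^--c_0=O(\epsilon^2)$.

For $c=c^+$, we have $c-\alpha(b)\le\Delta$. Thus $(c-\alpha(b))/(b-\alpha(b))\le\Delta/(b-c+\Delta)$, and

$$r_b\ge\epsilon\tilde v_{\max}-\frac{\epsilon}{f_{\min}}\cdot\frac{\Delta}{b-c+\Delta}.$$

Letting $b\to\infty$ in (6) gives $k=\mu(c)+\int_c^\infty r_b\,m(db)$. Since $k=\bar w\mu(c_1)$, we obtain

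$$\bar w\big(\mu(c)-\mu(c_1)\big)\le\frac{\epsilon\Delta}{f_{\min}}\int_c^\infty\frac{m(db)}{b-c+\Delta}.$$

The measure $m$ has finite mass and a bounded density, so the integral is $O(\log(1/\Delta))$. It follows that $c_1-c^+=O(\epsilon^2\log(1/\epsilon))$. ∎

**Proof of Proposition 2.** Sufficiency is part of Theorem 1. If (A) fails, then $\Psi''<0$ on a nondegenerate compact interval $I\subset(1/\bar w,1)$.

Take $k=\mathbb E[G]/2$ and let admissible densities of $G$ concentrate at a point $g^*\in(0,\bar g)$. Then $c_0$ and $c_1$ both tend to $L/g^*$. We may therefore fix an instance with $c_0/c_1>\Psi(\max I)$. Put $c=c^-$. By (18), the interval $I'=\{x:\mu(x)/k\in I\}$ lies in $(c,c_1)$.

Choose a nonzero smooth function $\chi$, compactly supported in the interior of $I'$, such that $\int\Psi'(\mu/k)\,\chi\,dx=0$. Consider the forecast that announces every surplus as such and, in a deficit, sends the message $+$ or $-$ with probabilities

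$$\tfrac12\big(1\pm\delta\,\chi'(X)/\mu'(X)\big).$$

These are valid probabilities for small $\delta>0$. If $p_\pm$ is the probability of message $\pm$, then after that message

$$\mu_S(x)=\frac{\mu(x\vee c)\pm\delta\chi(x)}{2p_\pm}.$$

For small $\delta$, strict concavity of $\Psi$ on $I$ and the choice of $\chi$ give

$$Q_S\Big(\frac{k}{2p_\pm}\Big)=\int_0^\infty\Psi\Big(\frac{\mu(x\vee c)\pm\delta\chi(x)}k\Big)\,dx<\int_0^\infty\Psi\Big(\frac{\mu(x\vee c)}k\Big)\,dx=c,$$

where the last equality is (10). By (4), each of the two messages contributes less than $k/2$ to expected revenue. Hence $R_S(c^-)<k$ and $c_S<c^-$. ∎
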